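# Optimal input patterns for coloured perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The storage capacity of Ashkin–Teller perceptrons with $k$ colours is maximized over the binary input patterns, the outputs being independent and unbiased. For the simple perceptron this maximum is 2 bits per coupling. We prove that for the strict mapping of Bollé and Kozłowski (model I) it exceeds 2 for every $k\ge2$ and grows linearly in $k$. For their model II, and for model I with tied couplings, it is exactly $k/(1-2^{-k})$, which is $8/3$ for two colours. Every load below the maximum is reached, with a stability independent of the system size, by uniformly distributed patterns that are correlated only within clusters of bounded size.

## I. Introduction

Since the work of Cover [1] and Gardner [2], the perceptron capacity of two random bits per coupling has been the yardstick for other networks. The same figure appears for binary networks with many-neuron interactions [3], and the analysis has been carried over to Potts neurons [4,5]. Bollé and Kozłowski [6] introduced coloured perceptrons, in which each site carries two binary neurons. For independent patterns their replica estimates are 1.83 for model I, which maps each input to one output, and 2.28 for model II, which does not. They attribute the excess over 2 to this ambiguity.

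For the simple perceptron the number 2 is also a ceiling. By Cover's theorem, no arrangement of the inputs allows more independent unbiased outputs to be stored. In particular, correlating the inputs within small groups gains nothing [7]. This raises the question of whether a coloured perceptron that is a strict mapping has the same ceiling, and of how far the values in [6] can be raised.

We show that there is no such ceiling. With suitably correlated inputs, model I stores at least $32/15$ bits per coupling with two colours, and more than $k/2$ with $k$ colours. We find the exact optimum for model II and for model I with tied couplings, and its leading order for the Potts perceptron. The main step is a general theorem: any capacity that these networks attain with real inputs is also attained with unbiased binary inputs, with a positive stability.

The closest earlier result is the count of linear regions of maxout layers by Montúfar, Ren and Zhang [8], which concerns unrestricted real features. We use their upper bound, and the parallel hyperplanes of their extremal example. Our passage to binary inputs adapts the triangular Fourier construction from coin weighing [9,10], which also underlies threshold gates with large weights [11,12]. The use of points on the moment curve is classical [13].

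Section II defines the models and states the results. Section III passes from real to binary inputs. Section IV gives upper bounds and explicit designs, and Sec. V lists what remains open. Two appendices contain the random matrix estimates and the upper bound for the Potts perceptron.

## II. The model

A site with $k$ colours has states in $G=\{\pm1\}^k$. Put $Q=2^k$ and $m=Q-1$. For each nonempty set $S$ of colours let $\chi_S(a)=\prod_{l\in S}a_l$, and let $\chi(a)\in\{\pm1\}^m$ be the vector of these products. Then

$$
\sum_a\chi(a)=0,\qquad \sum_a\chi(a)\chi(a)^{\mathsf T}=QI,\qquad \chi(a)\cdot\chi(b)=Q\delta_{ab}-1. \tag{1}
$$

There are $p$ inputs $\zeta^\mu\in G^N$ with outputs $\sigma^\mu\in G$. The outputs are always independent, uniform, and independent of the inputs. The vector of local fields is

$$
h^\mu=\frac1{\sqrt N}\sum_{i=1}^N J_i\,\chi(\zeta_i^\mu),\qquad J_i=\sum_{r=1}^d J_i^rB_r,\qquad \sum_i(J_i^r)^2=N, \tag{2}
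$$

where the $B_r$ are fixed $m\times m$ matrices. We call $h^\mu\cdot\chi(a)$ the score of the state $a$. Pattern $\mu$ is stored with stability $\kappa\ge0$ if its aligning fields satisfy

$$
\tfrac12\,h^\mu\cdot\big(\chi(\sigma^\mu)-\chi(a)\big)>\kappa \tag{3}
$$

for all competitors $a$. We consider four models.

| Model | Matrices $B_r$ | $d$ | Competitors |
|---|---|---|---|
| I | diagonal matrix units | $m$ | all $a\ne\sigma^\mu$ |
| II | diagonal matrix units | $m$ | $\sigma^\mu$ with one colour flipped |
| T | the identity | $1$ | all $a\ne\sigma^\mu$ |
| P | all matrix units | $m^2$ | all $a\ne\sigma^\mu$ |

For $k=2$ the first two are exactly the models of [6]. Model T is model I with all coupling vectors tied together, and model P is the $Q$-state Potts perceptron. Models I, T and P are strict mappings, since the output is the state of highest score.

As in [6], the load is the number of stored bits per coupling, $\alpha=kp/(dN)$. Let $\alpha^*$ be the supremum of the limiting loads at which, for some sequence of binary input sets, all patterns can be stored with $\kappa=0$ with probability tending to one as $N\to\infty$.

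**Theorem 1.** *For every $k\ge1$,*

$$
\alpha^*_{\rm II}=\alpha^*_{\rm T}=\frac{k}{1-2^{-k}},\qquad
\frac{k}{2(1-2^{-k})^2}\le\alpha^*_{\rm I}\le\frac{k}{1-2^{-k}}.
$$

*Moreover, $\alpha^*_{\rm I}\ge32/15$ for $k=2$ and $\alpha^*_{\rm I}\ge48/23$ for $k=3$. Hence $\alpha^*_{\rm I}>2$ for all $k\ge2$. Finally, $\alpha^*_{\rm P}=k/2+O(\log k)$ as $k\to\infty$.*

These capacities can be approached within a simple family of ensembles. A *balanced table* is an array $\phi^\mu_j\in G$, with rows $\mu=1,\dots,g$ and columns $j=0,\dots,n$, in which every row takes every value equally often. Fix such a table and a number $\theta\in(0,1)$. In the associated *clustered ensemble* the patterns come in $M$ clusters of size $g$.

- At each of the first $N_0=N-\lceil\theta N\rceil$ sites, each cluster copies an independent, uniformly chosen column of the table.
- At the remaining $N_1=\lceil\theta N\rceil$ sites, all entries are independent and uniform.

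Each pattern is then uniform on $G^N$, just as in [6]. Different sites are independent, and so are different clusters.

We also need real inputs. A *design* is an array $x_j^\mu\in\mathbb R^m$, with $\mu=1,\dots,g$ and $j=1,\dots,n$. Its load is $kg/(dn)$. A list of $g$ outputs is *realizable* if (3) holds with $\kappa=0$ for

$$
h^\mu=\sum_jW_jx_j^\mu
$$

with some matrices $W_j$ in the span of the $B_r$. The *failure rate* is the fraction of lists that are not realizable. We call $\beta$ *admissible* if there are designs of load at least $\beta$ with arbitrarily small failure rate.

**Theorem 2.** *Fix $k$ and one of the four models. Let $\beta$ be admissible and $0<\alpha<\beta$. There are a clustered ensemble and a number $\kappa>0$, neither depending on $N$, such that at load $\alpha$ all patterns can be stored with stability $\kappa$ with probability tending to one.*

Binary input sets are themselves designs. Theorem 2 therefore shows that $\alpha^*$ is the supremum of the admissible numbers, and that every positive load below $\alpha^*$ is reached by a clustered ensemble with $\kappa>0$.

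## III. From real designs to binary patterns

We append to each design the column $x_0^\mu=-\sum_{j\ge1}x_j^\mu$. This does not change the attainable fields and is not counted in the load. By (1), a balanced table gives a design $x_j^\mu=\chi(\phi_j^\mu)$ whose appended column is $\chi(\phi_0^\mu)$.

### A. Lifting a design

The clustered ensemble makes sense for any design. At a site $i\le N_0$, cluster $\nu$ draws a uniform index $j(\nu,i)\in\{0,\dots,n\}$, and its pattern $\mu$ uses $x^\mu_{j(\nu,i)}$ in place of $\chi(\zeta_i^\mu)$ in (2). The last $N_1$ sites are as before. We call this the *lift* of the design, and take $M=\lceil\alpha dN/(kg)\rceil$.

**Lemma 1.** *Let $0<\alpha<\beta$ and $\theta=(1-\alpha/\beta)/2$. There is $\varepsilon_0(\alpha,\beta)>0$, depending also on $k$ and the model, with the following property. For every design of load at least $\beta$ and failure rate at most $\varepsilon_0$, there is $\kappa>0$ such that the lifted patterns can be stored with stability $\kappa$ with probability tending to one.*

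*Proof.* For each realizable list, fix matrices $W_j$ that make all aligning fields at least 1. For the other lists put $W_j=0$. Let $W_j^\nu=\sum_rW_j^{\nu,r}B_r$ be the matrices assigned to the outputs of cluster $\nu$. They range over a finite set.

Let $u_0,\dots,u_n\in\mathbb R^n$ be the vertices of a regular simplex, scaled so that a random vertex has mean zero and identity covariance. Their only linear relation is $\sum_ju_j=0$. Hence there are linear maps $X^\mu$ with $X^\mu u_j=x_j^\mu$ for $j=0,\dots,n$. For each $r$ consider the system

$$
\frac1{\sqrt N}\sum_{i\le N_0}J_i^r\,u_{j(\nu,i)}=\sum_{j=1}^nW_j^{\nu,r}u_j,\qquad \nu=1,\dots,M. \tag{4}
$$

It has $Mn$ equations in $N_0$ unknowns, and

$$
\lim\frac{Mn}{N_0}\le\frac{\alpha/\beta}{1-\theta}<1.
$$

The right-hand side has norm $O(\sqrt N)$. By Lemma 4(a) of Appendix A, with probability tending to one the system has a solution with $|J^r|=O(\sqrt N)$. Apply $B_rX^\mu$ to (4) and sum over $r$. The first $N_0$ sites then give pattern $\mu$ of cluster $\nu$ the field $\sum_jW_j^\nu x_j^\mu$. Realizable clusters have aligning fields at least 1, and failed clusters have zero field.

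We repair the failed clusters with the last $N_1$ sites. Let $R$ be the $mp\times N_1$ matrix formed by the vectors $\chi(\zeta_i^\mu)$ at these sites, and apply Lemma 4(b) to $R^{\mathsf T}$. Its constant $\rho$ depends only on $k$ and on $\lim mp/N_1=m\alpha d/(k\theta)$, so it does not depend on the design. Choose $\varepsilon_0$ such that $2\varepsilon_0\lim mp/N_1<\rho$.

With probability tending to one, at most $2\varepsilon_0p$ patterns lie in failed clusters. Lemma 4(b) then gives $w$ with $|w|\le2\sqrt{N_1}$ such that $Rw/\sqrt{N_1}$ equals $\chi(\sigma^\mu)$ on these patterns and has entries bounded by 4 elsewhere. Put $J_i=w_iI/(4Q)$ at the last $N_1$ sites, which is allowed in all four models.

By (1), the aligning fields of the failed clusters now equal $\frac18\sqrt{N_1/N}\ge\sqrt\theta/8$. Since $\|\chi(\sigma)-\chi(a)\|_1=Q$ for $a\neq\sigma$, those of the other clusters change by at most $1/2$.

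Finally, divide all couplings by a constant so that every $|J^r|\le\sqrt N$. The system (4) has a nontrivial kernel. Adding a suitable kernel vector to each $J^r$ makes its norm exactly $\sqrt N$ and changes no field. ∎

### B. Binary emulation

A real input cannot be replaced by its binary digits, because that would multiply the number of couplings. We instead emulate many copies of the design at once.

**Lemma 2.** *Let $\mathcal X\subset\mathbb Q^m$ be finite and let $0<\delta<1$. There is $L=L(\mathcal X,\delta)$ with the following property. If a design with entries in $\mathcal X$ has load $\beta$ and failure rate $\varepsilon$, then some balanced table has load at least $(1-\delta)\beta$ and failure rate at most $L\varepsilon$.*

*Proof.* Put $e_a(x)=x\cdot\chi(a)/Q$. By (1),

$$
\sum_ae_a(x)=0,\qquad \sum_ae_a(x)\chi(a)=x.
$$

After multiplying $\mathcal X$ by a positive integer, we may assume that all $e_a(x)$ are integers, of absolute value at most some $E\ge1$. Choose $t$ with $2^{t-1}\ge QE$. Then choose $\ell$ so large that

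$$
\mathcal V=\{V\subset\{1,\dots,\ell\}:|V|\ge t\}
$$

has at least $(1-\delta)2^\ell$ members. Put $L=2^\ell$, and write $y^V=\prod_{i\in V}y_i$ for $y\in\{\pm1\}^\ell$.

For $V\in\mathcal V$ and $x\in\mathcal X$, choose a function $\psi_{V,x}:\{\pm1\}^\ell\to G$ that depends only on the coordinates in $V$, as follows. Among the $2^{|V|-1}$ points of $\{\pm1\}^V$ with $y^V=\pm1$, it takes the value $a$ exactly

$$
2^{|V|-1}/Q\pm e_a(x)
$$

times. These are nonnegative integers with the correct sum. The function takes every value equally often, and

$$
\sum_{y\in\{\pm1\}^\ell}y^U\chi(\psi_{V,x}(y))=
\begin{cases}
2^{\ell-|V|+1}\,x,&U=V,\\
0,&U\not\subset V.
\end{cases} \tag{5}
$$

The table has rows $(V,\mu)$, columns $(j,y)$ with $1\le j\le n$, and entries $\psi_{V,x_j^\mu}(y)$. It is balanced and has $g|\mathcal V|$ rows and $n2^\ell$ columns. Its load is therefore at least $(1-\delta)\beta$.

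With probability at least $1-L\varepsilon$, for every $V$ the outputs of the rows $(V,\cdot)$ are realized in the original design, say by matrices $W_j^V$. Give column $(j,y)$ the matrix

$$
\sum_{U\in\mathcal V}\Lambda^{|U|}\,y^U\,W_j^U.
$$

By (5), the field of row $(V,\mu)$ is

$$
\Lambda^{|V|}\,2^{\ell-|V|+1}\sum_jW_j^Vx_j^\mu+O(\Lambda^{|V|-1}).
$$

For large $\Lambda$ all aligning fields are positive. ∎

### C. Proof of Theorem 2

Choose $\alpha<\beta_2<\beta_1<\beta$. Take a design of load at least $\beta$ and failure rate at most $\varepsilon_0(\beta_1,\beta)$. Realizability is an open condition and there are finitely many lists, so we may take the entries rational.

Lift this design at load $\beta_1$. By Lemma 1 and averaging over the inputs, some realizations of the lift have arbitrarily small failure rate. Their entries all lie in one finite set $\mathcal X\subset\mathbb Q^m$, consisting of the $x_j^\mu$ for $0\le j\le n$ and the $\chi(a)$.

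Apply Lemma 2 with $1-\delta=\beta_2/\beta_1$. The constant $L$ is the same for all these realizations. We therefore obtain a balanced table of load at least $\beta_2$ and failure rate at most $\varepsilon_0(\alpha,\beta_2)$. Its lift is a clustered ensemble, and Lemma 1 completes the proof. ∎

## IV. Upper bounds and explicit designs

We now prove Theorem 1, apart from the upper bound for model P, which is in Appendix B.

### A. Upper bounds

By [8, Theorem 3.6], a map on $\mathbb R^D$ whose $p$ components are each a maximum of $Q$ affine functions has at most $\sum_{j\le D}\binom pj(Q-1)^j$ linear regions. In models I, T and P the scores are linear in $D=dN$ couplings, and different realizable lists occupy different regions. For any inputs, the probability of storage is therefore at most

$$
\Pr\{\mathrm{Bin}(p,1-1/Q)\le D\}. \tag{6}
$$

This tends to zero if $\alpha>k/(1-1/Q)$.

In model II, condition on all output colours except the first. Stability against flipping that colour requires

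$$
\sigma_1^\mu\sum_{S\ni1}\chi_{S\setminus\{1\}}(\sigma^\mu)\,h_S^\mu>0,
$$

where $\chi_\emptyset=1$. This is a simple perceptron with $QN/2$ couplings. The two-state case of (6) limits $p$ to $(1+o(1))QN$, which again gives $\alpha^*\le kQ/m$.

### B. Models T and II

For the lower bounds, Theorem 2 allows us to use real designs. All of ours are built from polynomials.

**Lemma 3.** *Let $Z\subset\{1,\dots,g\}$ be random, with $|Z|/g\to q$ in probability. Given $Z$, let the signs $s_t$, $t\notin Z$, be independent and unbiased. With probability tending to one there is a polynomial $f_0$ of degree at most $\big(\frac{1+q}2+o(1)\big)g$ that vanishes on $Z$ and satisfies $s_tf_0(t)>0$ for $t\notin Z$.*

*Proof.* Let $f_Z(t)=\prod_{z\in Z}(t-z)$. The sequence $s_t\operatorname{sign}f_Z(t)$, $t\notin Z$, has $\big(\frac{1-q}2+o(1)\big)g$ sign changes. Multiply $\pm f_Z$ by one linear factor for each change. ∎

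Adding an interpolating polynomial of degree less than $|Z|$ lets us prescribe arbitrary values on $Z$. If these values tend to zero, the other values tend to those of $f_0$. Alternatively, by first multiplying $f_0$ by a large constant, we can give the other values arbitrarily large modulus and the required signs.

Below, $n=(c+o(1))g$ means that $n=\lceil(c+\delta)g\rceil$ gives a failure rate tending to zero for each $\delta>0$.

*Model T.* Enumerate the states as $a_1,\dots,a_Q$. By (1) there are $b,b'\in\mathbb R^m$ whose scores at $a_c$ are $c$ and $-c^2/2$, up to additive constants. Take $x_j^\mu=\mu^{j-1}b$ for $j<n$ and $x_n^\mu=b'$. For any polynomial $f$ of degree at most $n-2$, this design produces the scores

$$
c\,f(\mu)-c^2/2
$$

up to a term independent of $c$. An output $a_c$ with $1<c<Q$ is stored if $f(\mu)=c$. The outputs $a_1$ and $a_Q$ are stored if $f(\mu)$ is sufficiently negative or positive, respectively. Lemma 3 applies with $q=1-2/Q$ and gives $n=(1-1/Q+o(1))g$. The load tends to $k/(1-1/Q)$.

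*Model II.* With diagonal couplings, give the $S$ component of $x_j^\mu$ the value $\omega_S^\mu(t_S^\mu)^{j-1}$. Then

$$
h_S^\mu=\omega_S^\mu\,f_S(t_S^\mu). \tag{7}
$$

The weights $\omega_S^\mu$ and points $t_S^\mu$ belong to the design. The $f_S$ are arbitrary polynomials of degree less than $n$.

For each of the $Q/2$ unordered pairs $\{S,S^c\}$ take $g_0$ patterns, indexed by $t=1,\dots,g_0$. Their only nonzero fields are $h_S=f_S(t)$ and $h_{S^c}=f_{S^c}(t)$, the empty set being omitted. Each colour lies in exactly one of $S$ and $S^c$. A pattern is therefore stored if these fields have the signs $\chi_S(\sigma)$ and $\chi_{S^c}(\sigma)$. Lemma 3 with $q=0$ gives $n=(\frac12+o(1))g_0$. Since $g=Qg_0/2$, the load tends to $kQ/m$.

Both designs meet the upper bounds of Sec. IV A.

### C. Models I and P with many colours

For each state $a$, choose a polynomial $F_a$ that is positive at those $\mu\in\{1,\dots,g\}$ with $\sigma^\mu=a$, and negative at the others. Its degree need only equal the number of sign changes, which is $(2m/Q^2+o(1))g$ with probability tending to one. By (1), the field

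$$
h^\mu=\sum_aF_a(\mu)\chi(a)
$$

gives $\sigma^\mu$ the unique highest score.

In model I this field has the form (7), with $n=(2m/Q^2+o(1))g$. In model P take $x_j^\mu=(\mu^{(j-1)m},\dots,\mu^{jm-1})$, which needs $m$ times fewer columns. In both cases the load tends to $\frac k2(Q/m)^2$. This exceeds 2 for $k\ge4$.

### D. Model I with two or three colours

For $k=2$, number the three fields $1,2,3$ and write $s=\chi(\sigma)$, so that $s_1s_2s_3=1$. The conditions (3) read $s_ih_i+s_jh_j>0$ for all $i\ne j$. They hold whenever two fields have the correct signs and the third is smaller in modulus than both.

Let two patterns, with output signs $s$ and $s'$, share three variables:

$$
h=(y_1,\ y_2,\ \omega^4y_3),\qquad h'=(y_1,\ \omega^2y_2,\ y_3).
$$

Here $\omega>0$ is small. We choose the variables as in the table below. An entry $[s]$ stands for any quantity that tends to a nonzero limit of sign $s$ as $\omega\to0$.

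| Case | Probability | $(y_1,y_2,y_3)$ | Powers of $\omega$ in $h$ | Powers of $\omega$ in $h'$ |
|---|---|---|---|---|
| $s_1=s_1'$ | $1/2$ | $([s_1],[s_2],[s_3'])$ | $0,0,4$ | $0,2,0$ |
| $s_1\ne s_1'$, $s_2=s_2'$ | $1/4$ | $(s_1\omega^3,[s_2],[s_3'])$ | $3,0,4$ | $3,2,0$ |
| $s_1\ne s_1'$, $s_3=s_3'$ | $1/4$ | $(s_1'\omega^5,s_2\omega^4,[s_3'])$ | $5,4,4$ | $5,6,0$ |

In each case and for both patterns, the two dominant fields have the correct signs. Both patterns are therefore stored for small $\omega$.

Take $g_0$ such pairs. For pair $t$, let $y_1,y_2,y_3$ be the values at $t$ of the three polynomials in (7), rotating the roles of the three fields cyclically with $t$. Each polynomial then has a prescribed value at a fraction

$$
q=\tfrac13\left(\tfrac12+\tfrac14+0\right)=\tfrac14
$$

of its points. The case depends only on the componentwise product $\sigma\sigma'$. Given the cases, the signs required of any one polynomial at its other points are thus independent and unbiased.

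Lemma 3 gives $n=(\frac58+o(1))g_0$. For fixed $g_0$ there are finitely many output lists, so one sufficiently small $\omega$ serves for all lists that meet the degree bound. The load tends to

$$
\frac{2\cdot2g_0}{3\cdot\frac58g_0}=\frac{32}{15}.
$$

For $k=3$, choose sets $S_1,S_2,S_4$ whose characters determine the state, and put $S_3=S_1\triangle S_2$. Use the construction above on $S_1,S_2,S_3$. In addition, give each of the two patterns its own value of $f_{S_4}$, required to have the correct sign. The remaining fields vanish. The score is a function of $(\chi_{S_1},\chi_{S_2})$ plus a function of $\chi_{S_4}$, so both patterns are stored.

Use all choices of $(S_1,S_2,S_4)$ equally often among $g_0$ pairs, with a fresh evaluation point for each variable. Each of the seven polynomials is used at $5g_0/7$ points, of which $(\frac34+o(1))g_0/7$ carry prescribed values. Lemma 3 gives $n=(\frac{23}{56}+o(1))g_0$, and the load tends to $48/23$.

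## V. Concluding remarks

A binary network that is a strict mapping can store arbitrarily many random bits per coupling, even when each input pattern is uniformly distributed and the stability is positive. For two colours, the best choice of inputs gives exactly $8/3$ in model II. The strict model T reaches the same value, so the ambiguity of model II is not needed to attain it.

Correlations between patterns are essential to our constructions, and the results do not conflict with the estimates of [6] for independent patterns. The clusters produced by the proof are large and the stability is small. We have not optimized either.

The exact optimum for model I remains open. It lies between $32/15$ and $8/3$ for two colours, and between $(\frac12+o(1))k$ and $(1+o(1))k$ for many colours. Appendix B shows that the factor $\frac12$ cannot be improved by designs that feed the same inputs to all $m$ fields.

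## Appendix A: Random matrix estimates

Let $u$ be a bounded random vector in $\mathbb R^b$ with mean zero and identity covariance. Let $\Phi$ be an $N\times bM$ matrix whose rows each consist of $M$ blocks, all blocks being independent copies of $u$. Suppose that $bM/N\to\gamma\in(0,\infty)$.

**Lemma 4.** *There are $c,\rho>0$, depending only on $\gamma$ and the law of $u$, such that the following hold with probability tending to one.*

*(a) If $\gamma<1$, then $|\Phi y|\ge c\sqrt N|y|$ for all $y$. Consequently, $\Phi^{\mathsf T}w/\sqrt N=v$ has a solution with $|w|\le|v|/c$ for every $v$.*

*(b) For every set $E$ of at most $\rho N$ coordinates and every $v\in[-1,1]^E$, there is $w$ with $|w|\le2\sqrt N$ such that $\Phi^{\mathsf T}w/\sqrt N$ equals $v$ on $E$ and is bounded by 4 elsewhere.*

The arguments follow those of [14] for (a), and the dual certificates of [15] for (b).

*Proof.* The rows are independent and isotropic. By Hoeffding's inequality they are subgaussian, with a constant depending only on $u$. Theorems 5.39 and 5.65 of [16] then give $K\ge1$ and $\rho\in(0,1)$ such that, with probability tending to one, $\|\Phi\|\le K\sqrt N$ and

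$$
\tfrac12\sqrt N|y|\le|\Phi y|\le2\sqrt N|y| \tag{8}
$$

for all $y$ with at most $2\rho N$ nonzero coordinates.

(a) Write a unit vector as $y=y'+y''$, where $y'$ consists of its $\lfloor\rho N/b\rfloor$ blocks of largest norm. If $|y''|\le1/(8K)$, then (8) and the bound on $\|\Phi\|$ give $|\Phi y|\ge\sqrt N/4$.

Let $Y$ be the set of remaining unit vectors. For $y\in Y$, every block of $y''$ has norm $O(N^{-1/2})$. Condition on the blocks of a row $\varphi$ that meet $y'$, and apply the Berry–Esseen theorem to the rest. This gives

$$
\Pr\{|\varphi\cdot y|\le t\}\le Ct\qquad(t\ge N^{-1/2}).
$$

Hence $\mathbb E\exp(-(\varphi\cdot y)^2/t^2)\le C't$, and Markov's inequality gives

$$
\Pr\{|\Phi y|\le2t\sqrt N\}\le(e^4C't)^N.
$$

The set $Y$ contains a $(t/K)$-net with at most $(3K/t)^{bM}$ points. Since $\gamma<1$, the union bound over this net tends to zero for a sufficiently small fixed $t$. Then $|\Phi y|\ge t\sqrt N$ throughout $Y$.

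(b) Put $s=\lfloor\rho N\rfloor$ and $\Psi=\Phi/\sqrt N$, and extend $v$ by zero. Given $y$, order the coordinates outside $E$ by decreasing $|y_j|$ and cut them into consecutive groups $E_1,E_2,\dots$ of size $s$. Then $\sum_{l\ge2}|y_{E_l}|\le\|y_{E^c}\|_1/\sqrt s$. By (8),

$$
\tfrac12|y_E|\le|\Psi y_{E\cup E_1}|\le|\Psi y|+2\|y_{E^c}\|_1/\sqrt s.
$$

Therefore, for every $y$,

$$
v\cdot y\le\sqrt s\,|y_E|\le2\sqrt s\,|\Psi y|+4\|y_{E^c}\|_1.
$$

The right-hand side is the support function of the compact convex set

$$
\{\Psi^{\mathsf T}w+e:\ |w|\le2\sqrt s,\ e_E=0,\ \|e\|_\infty\le4\}.
$$

Thus $v$ belongs to this set. ∎

## Appendix B: Upper bound for model P

In model P the scores have the form $w_a\cdot x^\mu$, with $x^\mu\in\mathbb R^n$ and $n=mN$, and the load is $kp/(mn)$. A model I design with $n$ columns and the same inputs for all fields has the same form and load. We allow arbitrary vectors $x^\mu$ and $w_a$, and put $D=Qn$. We show that for $k\ge2$ and $D/2\le p\le D$, the number $\mathcal N$ of realizable lists satisfies

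$$
\log_2\mathcal N\le\tfrac12kD+O(D\log k). \tag{9}
$$

Suppose that half of the $2^{kp}$ lists are realizable. This property survives deleting patterns. For large $k$, (9) therefore excludes $p\ge D$ and gives $p\le(\frac12+O(k^{-1}\log k))D$. The load is then at most $k/2+O(\log k)$, as required.

We first need a standard estimate of Clarkson–Shor type [17]. For $H\ge D$ linear forms on $\mathbb R^D$, the number of strict sign patterns with at most $kD$ plus signs is at most

$$
2\,\big(2e(k+1)\big)^D\binom H{\lfloor D/2\rfloor}. \tag{10}
$$

To see this, perturb the forms to affine functions in general position, preserving these patterns. Each relevant cell has a vertex at which at most $kD$ functions are positive, and each vertex touches $2^D$ cells. Retain each function independently with probability $q=1/(k+1)$, and consider the polyhedron on which all retained functions are nonpositive. A given relevant vertex is a vertex of this polyhedron with probability at least

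$$
q^D(1-q)^{kD}\ge(q/e)^D.
$$

The polyhedron has at most $2\binom H{\lfloor D/2\rfloor}$ vertices [18]. Indeed, for a generic linear function, each vertex has $\lceil D/2\rceil$ edges that all ascend or all descend. It is the unique minimum or maximum of the face they span, and that face is specified by $\lfloor D/2\rfloor$ of the functions. Taking expectations proves (10).

Now take a realizable list, and choose $w$ so that the scores of each pattern are distinct. Put $t=\lceil Q/k\rceil$. For a set $C$ of $t$ states, let $\tau_\mu$ be the best state in $C$ for pattern $\mu$, and let $U_\mu$ be the set of states that beat it. For random $C$,

$$
\mathbb E|U_\mu|=\frac{Q-t}{t+1}\le k.
$$

Hence some $C$ has $\sum_\mu|U_\mu|\le kp$. We encode the list by the following data.

1. The set $C$. There are at most $2^Q\le2^D$ choices.
2. The states $\tau_\mu$. They are determined by the signs of at most $Dt^2$ linear forms in $tn$ variables, so there are at most $(eQt)^{tn}=2^{O(D)}$ choices.
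3. The sets $U_\mu$. Given $C$ and the $\tau_\mu$, they are determined by the signs of the forms $(w_a-w_{\tau_\mu})\cdot x^\mu$ with $a\notin C$. There are between $D$ and $QD$ such forms, and at most $kD$ are positive. By (10) there are at most $Q^{D/2}\,2^{O(D\log k)}$ choices.
4. The outputs $\sigma^\mu\in U_\mu\cup\{\tau_\mu\}$. There are $\prod_\mu(1+|U_\mu|)\le(1+k)^p$ choices.

Multiplying these bounds proves (9), and completes the proof of Theorem 1. ∎
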